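\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\title{A Short Proof of the Complexity Bounds for\\ Stochastic Zeroth-order Riemannian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

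\begin{document}
\maketitle

\begin{abstract}
Li, Balasubramanian and Ma showed that gradient, proximal gradient and cubic Newton methods on a submanifold can be run from noisy function values, with a number of queries governed by the dimension of the manifold rather than that of the surrounding space. We give a short, self-contained proof of these bounds. Each derivative estimator needs one elementary estimate, and each algorithm is then analyzed directly. For the cubic method we absorb the gradient and Hessian errors into a single length, complete a cube, and apply the triangle inequality. The proof uses no Stein identity, no Rosenthal or matrix concentration inequality, no subdifferential calculus, and no characterization of the global minimizers of a cubic model. It also allows a larger smoothing parameter.
\end{abstract}

\section{Introduction}

Let $\M$ be a $d$-dimensional submanifold of $\R^n$, and suppose that we wish to solve
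\begin{equation}\label{problem}
\min_{x\in\M}\ p(x):=f(x)+h(x),\qquad f(x)=\E_\xi F(x,\xi),
\end{equation}
where $h$ is a known convex function on $\R^n$ and the smooth function $f$ can be observed only through sampled values of $F$. Li, Balasubramanian and Ma \cite{LBM} estimate the derivatives of $f$ by finite differences along retracted Gaussian tangent vectors. Their main result, stated in four parts as \cite[Theorems 3.1--3.4]{LBM}, bounds the number of samples needed by four algorithms built on these estimators. The bounds involve $d$ and not $n$.

The original proof passes through a dozen auxiliary statements, together with results imported from \cite{NS,BG,CMSZ,NP} and Rosenthal's inequality. We derive all four parts from two short propositions. Besides calculus and the inequalities of H\"older and Minkowski, we need only the even moments of a Gaussian vector.

\subsection{Related Works}

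The Euclidean theory of the Gaussian gradient estimator was developed in \cite{NS,GL}, and that of the Hessian estimator in \cite{BG}. Splitting a difference quotient into a directional derivative and a Taylor remainder is standard \cite{DJWW,LBM}, as is the use of exact Gaussian moments for the variance \cite{BCCS}. We use both devices. On manifolds, later work has studied other estimators \cite{WHL,Wang,MH} and other algorithms \cite{RASA,HPWJ,TMG}. In particular, \cite{RASA} removes the need for large batches by averaging, and takes its estimator bounds from \cite{LBM}.

The manifold proximal gradient method is due to \cite{CMSZ}. The stochastic analyses in \cite{LBM,WMX} prove a decrease in terms of the inexact step, and then relate that step to the exact one through subdifferential optimality conditions. We compare the model values of the two steps instead, an idea used in Euclidean space in \cite{RSPS}.

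Cubic regularization, and the model decrease in \eqref{model} below, come from \cite{NP}. The closest treatment of inexact derivatives that we know is \cite[Theorem 3.3]{CJD}; see also \cite{ZT} for submanifolds. These works carry the gradient and Hessian errors as separate terms, with exponents $3/2$ and $3$, through a one-step inequality, and \cite{CJD} obtains its Hessian batch size from matrix concentration. We have not seen the single error length and the completed cube of Section~\ref{sec:cubic} used for this purpose.

\subsection{Main Contributions}

The algorithms and rates in Table~\ref{table} are those of \cite{LBM}. What we contribute is the proof.
\begin{enumerate}
\item In Section~\ref{sec:prelim} we bound the bias of each estimator by testing it against one unit vector. This reduces the calculation to scalars, and improves the bounds of \cite{LBM} from $\cO(\mu d^{3/2})$ to $\cO(\mu d)$ for the gradient and from $\cO(\mu d^{5/2})$ to $\cO(\mu d^{3/2})$ for the Hessian. Here $\mu$ is the smoothing parameter.
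\item In Section~\ref{sec:alg} we prove the main result.
\begin{itemize}
\item One computation covers both \texttt{ZO-RGD} and \texttt{ZO-RSGD} (Theorem~\ref{thm:smooth}).
\item Two applications of strong convexity cover \texttt{ZO-ManPG} (Theorem~\ref{thm:prox}).
\item A deterministic inequality between step lengths and error lengths covers \texttt{ZO-RSCRN} (Theorem~\ref{thm:cubic}).
\end{itemize}
\end{enumerate}

We depart from the printed statements in two places. One is a misprinted display in \cite[Theorem 3.3]{LBM}. The other is the output index in \cite[Theorem 3.4]{LBM}, which we define in the way its proof requires. See Remarks~\ref{rem:prox} and~\ref{rem:index}. The appendix of \cite{LBM} also has a supplementary theorem on geodesically convex problems. Appendix~\ref{app} recovers its rates, but only with a smaller step size and a smaller $\mu$.

\begin{table}[t]
\centering\small
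\begin{tabular}{|c|c|c|c|c|c|}
\hline
Algorithm & Setting & Iterations & Oracle calls & In \cite{LBM} & Here\\ \hline
\texttt{ZO-RGD} & exact values & $\cO(d/\epsilon^2)$ & $\cO(d/\epsilon^2)$ & 3.1 & \ref{thm:smooth}(a)\\ \hline
\texttt{ZO-RSGD} & noisy values & $\cO(1/\epsilon^2)$ & $\cO(d/\epsilon^4)$ & 3.2 & \ref{thm:smooth}(b)\\ \hline
\texttt{ZO-ManPG} & nonsmooth $h$ & $\cO(1/\epsilon^2)$ & $\cO(d/\epsilon^4)$ & 3.3 & \ref{thm:prox}\\ \hline
\texttt{ZO-RSCRN} & second order & $\cO(1/\epsilon^{3/2})$ & $\cO(d/\epsilon^{7/2}+d^4/\epsilon^{5/2})$ & 3.4 & \ref{thm:cubic}\\ \hline
\end{tabular}
\caption{The main result, with theorem numbers. The first three rows concern $\epsilon$-stationary points and the last concerns $\epsilon$-approximate local minimizers. Only the dependence on $d$ and $\epsilon$ is shown.}
\label{table}
\end{table}

\section{Preliminaries and Methodology}\label{sec:prelim}

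We fix the hypotheses and then prove one estimate for each estimator.

\subsection{Setting and Assumptions}

The manifold carries the metric induced from $\R^n$. We fix a retraction, that is, a smooth map $R:T\M\to\M$ with $R_x(0)=x$ and $DR_x(0)=I$. We write $f^*=\inf_\M f$, which is assumed finite, and $\Delta=f(x_0)-f^*$ for the starting point $x_0$. The next two assumptions hold throughout. They are Assumptions 2.1 and 2.3 of \cite{LBM}, where our $L>0$ is called $L_g$.

\begin{assumption}\label{as:smooth}
For almost every $\xi$, all $x\in\M$ and all $v\in T_x\M$,
\[
|F(R_x(v),\xi)-F(x,\xi)-\ip{\grad F(x,\xi)}{v}|\le \tfrac L2\|v\|^2 .
\]
\end{assumption}

\begin{assumption}\label{as:noise}
At each $x\in\M$, the vector $\grad F(x,\xi)$ has mean $\grad f(x)$, and $\E\|\grad F(x,\xi)-\grad f(x)\|^2\le\sigma^2$.
\end{assumption}

By averaging, $f$ also satisfies Assumption~\ref{as:smooth}. Exact evaluation is the case $F=f$, $\sigma=0$.

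Let $u$ be the orthogonal projection onto $T_x\M$ of a standard Gaussian vector in $\R^n$, independent of $\xi$. In any orthonormal basis of $T_x\M$, its coordinates $u_1,\dots,u_d$ are independent standard normals. Hence, for integers $j\ge1$ and fixed $a\in T_x\M$,
\begin{gather}
\E\|u\|^{2j}=d(d+2)\cdots(d+2j-2)\le(d+j-1)^j,\label{moments}\\
\E\,\ip au u=a,\qquad \E\,\ip au^2\|u\|^2=(d+2)\|a\|^2.\label{linear}
\end{gather}
The first line lists the moments of the $\chi^2_d$ law. For the second, take the first basis vector parallel to $a$ and use $\E u_1^4=3$. For a real random variable $Y$ we write $\|Y\|_{L^q}=(\E|Y|^q)^{1/q}$.

\subsection{The Gradient Estimator}

\begin{definition}[\cite{LBM}]
For $\mu>0$, the estimator $\bar g(x)$ is the mean of $m$ independent copies of $su$, where
\[
s=\frac{F(R_x(\mu u),\xi)-F(x,\xi)}{\mu}.
\]
\end{definition}

Its accuracy is described by the two numbers
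\[
\beta=\frac{\mu L(d+2)}2,\qquad \kappa=\frac{2(d+2)}m .
\]

\begin{proposition}\label{prop:grad}
Let $g=\grad f(x)$ and $e=\bar g(x)-g$. Then
\[
\|\E e\|\le\beta,\qquad \E\|e\|^2\le\beta^2+\kappa\,(\|g\|^2+\sigma^2+\beta^2).
\]
\end{proposition}

\begin{proof}
By Assumption~\ref{as:smooth}, $s=\ip au+\rho$ with $a=\grad F(x,\xi)$ and $|\rho|\le\frac{\mu L}2\|u\|^2$. Thus $\E e=\E\rho u$ by \eqref{linear}. For a unit tangent vector $w$, Cauchy--Schwarz and \eqref{moments} give $\E\rho\ip uw\le\|\rho\|_{L^2}\le\beta$, which is the first claim. Next, by \eqref{moments} and \eqref{linear},
\[
\E\|su\|^2\le2\,\E\ip au^2\|u\|^2+2\,\E\rho^2\|u\|^2\le2(d+2)(\E\|a\|^2+\beta^2).
\]
The second claim follows from $\E\|e\|^2\le\|\E e\|^2+\frac1m\E\|su\|^2$ and $\E\|a\|^2\le\|g\|^2+\sigma^2$.
\end{proof}

In particular, when $G:=\sup_\M\|\grad f\|$ is finite, we have $\E\|e\|^2\le\frac34\epsilon^2$ as soon as
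\begin{equation}\label{param}
\mu\le\frac{\epsilon}{L(d+2)},\qquad m\ge4(d+2)\Big(1+\frac{G^2+\sigma^2}{\epsilon^2}\Big).
\end{equation}

\subsection{The Hessian Estimator}

The next assumption is used only here and in Section~\ref{sec:cubic}. In it, the isometry $P_v$ is parallel transport from $x$ to $R_x(v)$.

\begin{assumption}\label{as:hess}
For all $x\in\M$ and $v\in T_x\M$, with $g=\grad f(x)$ and $H=\hess f(x)$,
\begin{align}
|f(R_x(v))-f(x)-\ip gv-\tfrac12\ip v{Hv}|&\le\tfrac{L_H}6\|v\|^3,\label{H0}\\
\|P_v^{-1}\grad f(R_x(v))-g-Hv\|&\le\tfrac{L_H}2\|v\|^2,\label{H1}\\
\|P_v^{-1}\hess f(R_x(v))P_v-H\|_\op&\le L_H\|v\|.\label{H2}
\end{align}
\end{assumption}

These are the conditions (2.10)--(2.11) of \cite{LBM}, which treats them as equivalent and uses all three. (For $R=\Exp$, the last gives the other two by integration.) There they are imposed on each $F(\cdot,\xi)$; we need only their averages over $\xi$.

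\begin{definition}[\cite{LBM}]
The estimator $\bar H(x)$ is the mean of $b$ independent copies of the operator $Z=\frac q2(uu^\top-I)$ on $T_x\M$, where
\[
q=\frac{F(R_x(\mu u),\xi)+F(R_x(-\mu u),\xi)-2F(x,\xi)}{\mu^2}.
\]
\end{definition}

\begin{proposition}\label{prop:hess}
Under Assumption~\ref{as:hess},
\[
\big(\E\|\bar H(x)-\hess f(x)\|_\op^4\big)^{1/4}\le\frac{\mu L_H(d+2)^{3/2}}4+\frac{3L(d+7)^2}{\sqrt b}.
\]
\end{proposition}

\begin{proof}
\emph{Bias.} By \eqref{H0}, $\E_\xi q=\ip u{Hu}+\rho$ with $|\rho|\le\frac{\mu L_H}3\|u\|^3$. Take any unit tangent vector $w$ as the first basis vector, so that $\ip w{Zw}=\frac q2(u_1^2-1)$. The mean of $u_iu_j(u_1^2-1)$ is $2$ if $i=j=1$ and $0$ otherwise. Therefore
\[
|\ip w{(\E Z-H)w}|=\tfrac12|\E\rho\,(u_1^2-1)|\le\tfrac{\sqrt2}2\|\rho\|_{L^2}\le\tfrac14\mu L_H(d+2)^{3/2}.
\]
Since $\E Z-H$ is symmetric, this bounds its operator norm.

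\emph{Fluctuation.} Assumption~\ref{as:smooth} gives $|q|\le L\|u\|^2$, so $\|Z\|_F\le\frac L2(\|u\|^4+\sqrt d\,\|u\|^2)$. By \eqref{moments}, the right side has $L^4$ norm at most $B:=L(d+7)^2$. The centered copies $X_1,\dots,X_b$ of $Z$ thus satisfy $\E\|X_i\|_F^4\le(2B)^4$, and
\[
\E\Big\|\sum_iX_i\Big\|_F^4=\sum_{i,j,k,l}\E\,\ip{X_i}{X_j}\ip{X_k}{X_l}\le3b^2(2B)^4\le b^2(3B)^4 .
\]
Indeed, a term vanishes if some index occurs only once, and H\"older's inequality bounds each of the at most $3b^2$ others. Divide by $b^4$, take fourth roots, use $\|\cdot\|_\op\le\|\cdot\|_F$, and add the bias.
\end{proof}

\section{Complexity of the Zeroth-order Riemannian Algorithms}\label{sec:alg}

Each algorithm runs for $k=0,\dots,N-1$ and draws fresh samples at every step. We write $\E_k$ for expectation conditional on the samples of the earlier steps, and
\[
g_k=\grad f(x_k),\qquad \bar g_k=\bar g(x_k),\qquad e_k=\bar g_k-g_k .
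\]
The subscript is dropped when a single step is under discussion.

\subsection{Zeroth-order Smooth Optimization, with or without Noise}

Let $h=0$. Both \texttt{ZO-RGD} and \texttt{ZO-RSGD} are instances of
\begin{equation}\label{sgd}
x_{k+1}=R_{x_k}(-\eta\bar g_k).
\end{equation}

\begin{theorem}\label{thm:smooth}
If $0<\eta L\le\min\{1,2/(1+2\kappa)\}$, then the iterates \eqref{sgd} satisfy
\begin{equation}\label{smoothbound}
\frac1N\sum_{k=0}^{N-1}\E\|\grad f(x_k)\|^2\le\frac{4\Delta}{\eta N}+\frac32\mu^2L^2(d+2)^2+\frac{4\eta L(d+2)\sigma^2}m .
\end{equation}
In particular, the left side is at most $\epsilon^2$ for suitable $\mu=\Theta(\epsilon/d)$ in both cases below.
\begin{enumerate}
\item[(a)] \texttt{ZO-RGD}: $\sigma=0$, $m=1$, $\eta=\frac1{2(d+4)L}$ and $N=\cO(d/\epsilon^2)$, for $\cO(d/\epsilon^2)$ oracle calls.
\item[(b)] \texttt{ZO-RSGD}: $\eta=\frac1L$, $4(d+2)\le m=\cO(d+d\sigma^2/\epsilon^2)$ and $N=\cO(1/\epsilon^2)$, for $\cO(d/\epsilon^4)$ oracle calls.
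\end{enumerate}
\end{theorem}

\begin{proof}
Put $\theta=\eta L$. By Assumption~\ref{as:smooth},
\[
\frac{f(x_{k+1})-f(x_k)}\eta\le-\ip g{g+e}+\frac\theta2\|g+e\|^2
=-\Big(1-\frac\theta2\Big)\|g\|^2-(1-\theta)\ip ge+\frac\theta2\|e\|^2 .
\]
Apply Proposition~\ref{prop:grad}, together with $|\ip g{\E_ke}|\le\frac14\|g\|^2+\beta^2$:
\[
\frac{\E_kf(x_{k+1})-f(x_k)}\eta\le-\frac{3-\theta(1+2\kappa)}4\|g\|^2+\Big(1+\frac{\theta\kappa}2\Big)\beta^2+\frac{\theta\kappa}2\sigma^2 .
\]
As $\theta(1+2\kappa)\le2$, the right side is at most $\frac14(-\|g\|^2+6\beta^2+2\theta\kappa\sigma^2)$. Taking expectations and summing over $k$ proves \eqref{smoothbound}. The step size is admissible in (a) because $1+2\kappa=4d+9$, and in (b) because $\kappa\le\frac12$.
\end{proof}

\begin{remark}
With $N+1$ in place of $N$, \eqref{smoothbound} implies the explicit inequalities of \cite[Theorems 3.1 and 3.2]{LBM}, constants included. The terms containing $\Delta$ agree. The remaining terms there are at least $\frac12\mu^2L^2(d+3)^3$ in case (a). In case (b) they are $2\mu^2L^2(d+6)^3+16(d+4)\sigma^2/m$, proved for $m\ge16(d+4)$.
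\end{remark}

\subsection{Zeroth-order Proximal Gradient Method}

As in \cite{LBM}, let $\M$ be compact and let $h$ be convex and $L_h$-Lipschitz on $\R^n$. Then $G<\infty$, and there is a constant $C_R$ such that
\begin{equation}\label{retr}
\|R_x(v)-x-v\|\le C_R\|v\|^2\qquad\text{for all }(x,v)\in T\M .
\end{equation}
This observation of \cite{BAC} follows from Taylor's theorem on the compact set $\{\|v\|\le1\}$, and from the boundedness of $\M$ when $\|v\|>1$. With proximal parameter $1/L$, \texttt{ZO-ManPG} is
\begin{equation}\label{prox}
v_k=\argmin_{v\in T_{x_k}\M}\ \ip{\bar g_k}v+\tfrac L2\|v\|^2+h(x_k+v),\qquad x_{k+1}=R_{x_k}(\eta v_k).
\end{equation}
Let $\bar v_k$ be the minimizer when $g_k$ replaces $\bar g_k$. Following \cite{CMSZ,LBM}, stationarity of $x_k$ is measured by $\|L\bar v_k\|$.

\begin{theorem}\label{thm:prox}
If $0<\eta\le\bar\eta:=L/(L+2L_hC_R)$, then the iterates \eqref{prox} satisfy
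\begin{equation}\label{proxbound}
\frac1N\sum_{k=0}^{N-1}\E\|L\bar v_k\|^2\le\frac{2L(p(x_0)-p^*)}{\eta N}+\beta^2+\kappa(G^2+\sigma^2+\beta^2),
\end{equation}
where $p^*=\min_\M p$. This is at most $\epsilon^2$ under \eqref{param} once $N\ge8L(p(x_0)-p^*)/(\eta\epsilon^2)$, so $\cO(d/\epsilon^4)$ oracle calls suffice.
\end{theorem}

\begin{proof}
Define $Q(w)=\ip gw+\frac L2\|w\|^2+h(x+w)-h(x)$ on $T_x\M$. Assumption~\ref{as:smooth}, \eqref{retr} and the convexity of $h$ give
\[
p(x_{k+1})-p(x_k)\le\eta\ip gv+\eta\big(h(x+v)-h(x)\big)+\eta^2\big(\tfrac L2+L_hC_R\big)\|v\|^2\le\eta\,Q(v).
\]
The functions $Q+\ip e\cdot$ and $Q$ are $L$-strongly convex, with minimizers $v$ and $\bar v$, and $Q(0)=0$. Using these facts in turn,
\[
Q(v)\le Q(\bar v)+\ip e{\bar v-v}-\frac L2\|\bar v-v\|^2\le-\frac L2\|\bar v\|^2+\frac{\|e\|^2}{2L}.
\]
Take expectations, sum over $k$, and apply Proposition~\ref{prop:grad}.
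\end{proof}

\begin{remark}\label{rem:prox}
In \cite[Theorem 3.3]{LBM} the threshold $\bar\eta$ is left unspecified. The display there has a misplaced parenthesis and an extra factor $N$. With these removed, and with $t=1/L$, it bounds the average of $\E\|\bar v_k\|^2$ by a quantity that is at least $4t(p(x_0)-p^*)/(\eta N)+t^2\tilde C$ whenever its denominators are positive. Here $\tilde C=\mu^2L^2(d+6)^3+8(d+4)(G^2+\sigma^2)/m$. That bound follows from \eqref{proxbound}.
\end{remark}

\subsection{Escaping Saddle Points: Zeroth-order Cubic Newton Method}\label{sec:cubic}

Let $h=0$ and, as in \cite{LBM}, let $G<\infty$. Fix $\alpha>0$ with $\alpha\ge L_H$, and put $\bar H_k=\bar H(x_k)$. The method \texttt{ZO-RSCRN} is
\begin{equation}\label{cubic}
v_k\in\argmin_{v\in T_{x_k}\M}\ \phi_k(v):=\ip{\bar g_k}v+\tfrac12\ip v{\bar H_kv}+\tfrac\alpha6\|v\|^3,\qquad x_{k+1}=R_{x_k}(v_k).
\end{equation}

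\begin{theorem}\label{thm:cubic}
Suppose that Assumption~\ref{as:hess} and \eqref{param} hold, and that
\[
N\ge\frac{12\sqrt\alpha\,\Delta}{\epsilon^{3/2}},\qquad b\ge\frac{36L^2(d+7)^4}{\alpha\epsilon},\qquad\mu\le2\sqrt{\frac\epsilon{\alpha(d+2)^3}} .
\]
Let $K\in\{0,\dots,N-1\}$ minimize $\E\|v_k\|^3$, or let it be uniform and independent of the run. Then
\[
\E\|\grad f(x_{K+1})\|\le225\,\epsilon,\qquad\E\,\lambda_{\min}(\hess f(x_{K+1}))\ge-30\sqrt{\alpha\epsilon}.
\]
Thus $N(2m+3b)=\cO(d/\epsilon^{7/2}+d^4/\epsilon^{5/2})$ oracle calls suffice.
\end{theorem}

\begin{proof}
At step $k$, put $r=\|v\|$ and $H=\hess f(x_k)$. Let the \emph{error length} $\delta$ be the least nonnegative number with
\[
\|\bar g-g\|\le\alpha\delta^2,\qquad\|\bar H-H\|_\op\le\alpha\delta .
\]
Set $\omega=\sqrt{\epsilon/\alpha}$. Propositions~\ref{prop:grad} and~\ref{prop:hess} give $\E\delta^4\le\alpha^{-2}\epsilon^2+\alpha^{-4}(\alpha\epsilon)^2=2\omega^4$, so $\|\delta_k\|_{L^3}\le1.2\,\omega$ for every $k$.

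\emph{A short step ends at a nearly stationary point.} The gradient of $\phi$ vanishes at $v$, and its Hessian there is positive semidefinite. The Hessian of $\frac\alpha6\|\cdot\|^3$ at $v$ has norm $\alpha r$, so
\begin{equation}\label{opt}
\bar g+\bar Hv=-\tfrac\alpha2rv,\qquad\lambda_{\min}(\bar H)\ge-\alpha r .
\end{equation}
Combining this with \eqref{H1}, \eqref{H2} and the definition of $\delta$ yields
\begin{equation}\label{cert}
\begin{aligned}
\|\grad f(x_{k+1})\|&\le\alpha(r^2+\delta r+\delta^2)\le\alpha(r+\delta)^2,\\
\lambda_{\min}(\hess f(x_{k+1}))&\ge-\alpha(2r+\delta)\ge-2\alpha(r+\delta).
\end{aligned}
\end{equation}
It therefore suffices to show that $\|r_K+\delta_K\|_{L^3}\le15\,\omega$.

\emph{The steps are short on average.} From $\phi(v)\le\phi(-v)$ we get $\ip{\bar g}v\le0$. The equation in \eqref{opt} then gives
\begin{equation}\label{model}
\phi(v)=\tfrac12\ip{\bar g}v-\tfrac\alpha{12}r^3\le-\tfrac\alpha{12}r^3 .
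\end{equation}
By \eqref{H0}, $f(x_{k+1})-f(x_k)\le\phi(v)+\frac\alpha2\delta r^2+\alpha\delta^2r$. Completing the cube,
\[
\frac{12}\alpha\big(f(x_{k+1})-f(x_k)\big)\le-r^3+6r^2\delta+12r\delta^2\le(r+2\delta)^3-2r^3 .
\]
Average over $k$, and use the norm $[a]=(\frac1N\sum_k|a_k|^3)^{1/3}$ on $\R^N$. Since $12\Delta/(\alpha N)\le\omega^3$, the triangle inequality gives
\[
2[r]^3\le[r+2\delta]^3+\omega^3\le\big([r]+2[\delta]+\omega\big)^3 .
\]
As $2^{1/3}\ge\frac54$, every run of the algorithm satisfies
\[
[r]\le8[\delta]+4\omega .
\]
Now take $L^3$ norms. For either choice of $K$ we obtain $\|r_K\|_{L^3}\le(\frac1N\sum_k\E r_k^3)^{1/3}\le13.6\,\omega$. Adding $\|\delta_K\|_{L^3}\le1.2\,\omega$ finishes the proof.
\end{proof}

\begin{remark}\label{rem:index}
The index printed in \cite[Theorem 3.4]{LBM} minimizes $\E\|v_k\|$, without the cube. The proof there bounds $\E\|v_K\|^3$ by the average of the third moments, a step that is valid for the index in Theorem~\ref{thm:cubic}. We have read the statement accordingly. For the literal index our argument gives $\E(r_K+\delta_K)\le15\,\omega$. By \eqref{cert}, the eigenvalue bound is then unchanged and $\E\|\grad f(x_{K+1})\|^{1/2}\le15\sqrt\epsilon$. Neither our argument nor that of \cite{LBM} proves $\E\|\grad f(x_{K+1})\|=\cO(\epsilon)$ for that index.
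\end{remark}

\section{Conclusions}

The four complexity bounds of \cite{LBM} follow from a bias and second moment bound for the gradient estimator and a fourth moment bound for the Hessian estimator. Both are computations with $d$ independent normal variables in one tangent space, which is why $n$ never appears. The shorter proof also enlarges the admissible smoothing parameter: from order $\epsilon/d^{3/2}$ to $\epsilon/d$ for the first-order methods, and from $\min\{\epsilon/d^{3/2},\sqrt{\epsilon/d^5}\}$ to $\min\{\epsilon/d,\sqrt{\epsilon/d^3}\}$ for the cubic method.

\appendix
\section{The Geodesically Convex Case}\label{app}

Nothing above depends on this appendix. Let $\M$ be a Hadamard manifold with sectional curvature at least $\varrho$, and let $f$ be geodesically convex. Let $\X$ be a closed geodesically convex set of diameter at most $D$ that contains $x_0$ and a minimizer $x^*$ of $f$ over $\M$. Put $\zeta=D\sqrt{|\varrho|}/\tanh(D\sqrt{|\varrho|})$, with $\zeta=1$ if $\varrho=0$.

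We use two geometric facts. The metric projection $\mathcal P_\X$ is nonexpansive \cite[Proposition II.2.4]{BH}. By the comparison inequality of \cite{ZS}, if $\dist(x,y)\le D$ and $v\in T_x\M$, then
\begin{equation}\label{comparison}
\dist(\Exp_x(v),y)^2\le\dist(x,y)^2-2\ip v{\Exp_x^{-1}(y)}+\zeta\|v\|^2 .
\end{equation}

\begin{theorem}
Let $x_{k+1}=\mathcal P_\X(\Exp_{x_k}(-\eta\bar g_k))$ with $\eta=1/(6\zeta L)$ and $m\ge4(d+2)$. Then
\[
\frac1N\sum_{k=0}^{N-1}\E f(x_k)-f^*\le\frac{6\zeta LD^2}N+2\beta D+\frac{\beta^2}{2L}+\frac{\kappa\sigma^2}{3L}.
\]
Accuracy $\epsilon$ is thus reached with $\mu=\Theta(\epsilon/d)$, $m=\cO(d/\epsilon)$ and $N=\cO(1/\epsilon)$, that is, with $\cO(d/\epsilon^2)$ oracle calls.
\end{theorem}

\begin{proof}
Put $\gamma_k=f(x_k)-f^*$ and $D_k=\dist(x_k,x^*)$. Assumption~\ref{as:smooth} with $v=-g_k/L$ gives $\|g_k\|^2\le2L\gamma_k$. Since $\kappa\le\frac12$, Proposition~\ref{prop:grad} gives
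\[
\E_k\|\bar g_k\|^2\le2\|g_k\|^2+2\E_k\|e_k\|^2\le6L\gamma_k+3\beta^2+2\kappa\sigma^2 .
\]
Convexity and the bias bound give $\ip{\E_k\bar g_k}{\Exp_{x_k}^{-1}(x^*)}\le-\gamma_k+\beta D$. By nonexpansiveness and \eqref{comparison},
\[
\E_kD_{k+1}^2\le D_k^2+\eta\Big(-\gamma_k+2\beta D+\frac{\beta^2}{2L}+\frac{\kappa\sigma^2}{3L}\Big).
\]
Take expectations and sum over $k$.
\end{proof}

\begin{remark}
These rates are asserted in \cite[Theorem A.1]{LBM} for $\eta=1/L$ and $\mu$ of order $\sqrt\epsilon/d^{3/2}$. We do not recover those two choices. The argument there applies the convexity inequality to the estimator in place of the gradient, and applies the descent inequality without accounting for the projection. We have not been able to justify either step.
\end{remark}

\begin{thebibliography}{DJWW15}

\bibitem[BAC19]{BAC} N. Boumal, P.-A. Absil and C. Cartis, \emph{Global rates of convergence for nonconvex optimization on manifolds}, IMA J. Numer. Anal. 39 (2019).

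\bibitem[BCCS22]{BCCS} A. S. Berahas, L. Cao, K. Choromanski and K. Scheinberg, \emph{A theoretical and empirical comparison of gradient approximations in derivative-free optimization}, Found. Comput. Math. 22 (2022).

\bibitem[BG22]{BG} K. Balasubramanian and S. Ghadimi, \emph{Zeroth-order nonconvex stochastic optimization: handling constraints, high dimensionality, and saddle points}, Found. Comput. Math. 22 (2022).

\bibitem[BH99]{BH} M. R. Bridson and A. Haefliger, \emph{Metric Spaces of Non-Positive Curvature}, Springer, 1999.

\bibitem[CJD23]{CJD} E. M. Chayti, M. Jaggi and N. Doikov, \emph{Unified convergence theory of stochastic and variance-reduced cubic Newton methods}, arXiv:2302.11962.

\bibitem[CMSZ20]{CMSZ} S. Chen, S. Ma, A. M.-C. So and T. Zhang, \emph{Proximal gradient method for nonsmooth optimization over the Stiefel manifold}, SIAM J. Optim. 30 (2020).

\bibitem[DJWW15]{DJWW} J. C. Duchi, M. I. Jordan, M. J. Wainwright and A. Wibisono, \emph{Optimal rates for zero-order convex optimization: the power of two function evaluations}, IEEE Trans. Inform. Theory 61 (2015).

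\bibitem[GL13]{GL} S. Ghadimi and G. Lan, \emph{Stochastic first- and zeroth-order methods for nonconvex stochastic programming}, SIAM J. Optim. 23 (2013).

\bibitem[HPWJ24]{HPWJ} C. He, Z. Pan, X. Wang and B. Jiang, \emph{Riemannian accelerated zeroth-order algorithm: improved robustness and lower query complexity}, arXiv:2405.05713.

\bibitem[LBM23a]{LBM} J. Li, K. Balasubramanian and S. Ma, \emph{Stochastic zeroth-order Riemannian derivative estimation and optimization}, Math. Oper. Res. 48 (2023), 1183--1211. Our numbering and comments refer to the January 2021 version of arXiv:2003.11238.

\bibitem[LBM23b]{RASA} J. Li, K. Balasubramanian and S. Ma, \emph{Zeroth-order Riemannian averaging stochastic approximation algorithms}, arXiv:2309.14506.

\bibitem[MH26]{MH} Shaocong Ma and H. Huang, \emph{Riemannian zeroth-order gradient estimation with structure-preserving metrics for geodesically incomplete manifolds}, arXiv:2601.08039.

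\bibitem[NP06]{NP} Y. Nesterov and B. T. Polyak, \emph{Cubic regularization of Newton method and its global performance}, Math. Program. 108 (2006).

\bibitem[NS17]{NS} Y. Nesterov and V. Spokoiny, \emph{Random gradient-free minimization of convex functions}, Found. Comput. Math. 17 (2017).

\bibitem[RSPS16]{RSPS} S. J. Reddi, S. Sra, B. P\'oczos and A. J. Smola, \emph{Proximal stochastic methods for nonsmooth nonconvex finite-sum optimization}, NeurIPS, 2016.

\bibitem[TMG26]{TMG} T. Taminiau, E. Massart and G. N. Grapiglia, \emph{Riemannian optimization with finite-difference gradient approximations}, arXiv:2601.08751.

\bibitem[Wan22]{Wang} T. Wang, \emph{On sharp stochastic zeroth order Hessian estimators over Riemannian manifolds}, arXiv:2201.10780.

\bibitem[WHL21]{WHL} T. Wang, Y. Huang and D. Li, \emph{From the Greene--Wu convolution to gradient estimation over Riemannian manifolds}, arXiv:2108.07406.

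\bibitem[WMX20]{WMX} B. Wang, S. Ma and L. Xue, \emph{Riemannian stochastic proximal gradient methods for nonsmooth optimization over the Stiefel manifold}, arXiv:2005.01209.

\bibitem[ZS16]{ZS} H. Zhang and S. Sra, \emph{First-order methods for geodesically convex optimization}, COLT, 2016.

\bibitem[ZT20]{ZT} D. Zhang and S. Davanloo Tajbakhsh, \emph{Riemannian stochastic variance-reduced cubic regularized Newton method for submanifold optimization}, arXiv:2010.03785.

\end{thebibliography}
\end{document}
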